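\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{mechanism}{Mechanism}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\x}{\mathbf x}
\newcommand{\SC}{\mathrm{sc}}
\newcommand{\SU}{\mathrm{su}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\half}{\tfrac12}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Randomized Obnoxious Facility Location: Tight Bounds for $L_p$-Norm Costs and Improved Bounds for Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study randomized strategyproof mechanisms that place one obnoxious facility in $[0,1]$. An agent's utility is her distance from the facility, and her cost is one minus that distance. Chan, Lin and Wang found the optimal deterministic ratios for the $L_p$ aggregates of these quantities and left the randomized ratios open. We settle the cost problem for every $p\in[1,\infty]$. In the worst case over the number of agents, the optimal ratio for the expected $L_p$ social cost is
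\[
\max\Bigl\{\tfrac12\bigl(1+(1+2^p)^{1/p}\bigr),\ 2^{1-1/p}\Bigr\},
\]
and a group strategyproof mechanism attains it. The value is $2$ for both total and maximum cost, where the known lower bounds were $5/4$ and $1.008$. The lower bound rests on a structural theorem: when all reports lie in $(0,1)$, a unanimous mechanism that is strategyproof in expectation uses only the two endpoints. For utilities, we lower the strategyproof upper bound from $4/3$ to $1.262$ at $p=\infty$, and from $2^{1/p}$ to a smaller quantity that is at most $4$ for $0<p<1$. For $1<p<\infty$ we obtain a small strict improvement when lotteries are evaluated by their $p$-th moment.
\end{abstract}

\section{Introduction}

In a facility location problem, a planner picks a site on behalf of a population and judges it by its distances to the people affected. When their locations are private, the rule for picking the site must also give them a reason to tell the truth. Approximate mechanism design without money \cite{PT} asks how much this requirement costs.

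\paragraph{Obnoxious Facility Location Problems.}
Some facilities, such as incinerators, are unwelcome neighbors, and every agent wants them far away. On a segment, a deterministic strategyproof rule for such a facility can use at most two sites \cite{IN,FS}. This fact is the source of the tight deterministic lower bounds in the area.

\paragraph{Randomized Mechanisms for $L_p$-Aggregated Objectives.}
Chan, Lin and Wang \cite{CLW} aggregate the agents' utilities or costs by an $L_p$ norm or quasi norm. They show that the optimal deterministic ratio is $(1+2^p)^{1/p}$, for utilities when $p>0$ and for costs when $p\ge1$. None of their randomized bounds match. For costs, they improve on the deterministic ratio only at $p=1$, and their general lower bound $(5/4)^{1/p}$ tends to $1$. Their stronger lower bound assumes that the mechanism has two fixed candidate sites. The obstacle is that a general mechanism may spread probability over the whole segment. We show that any mechanism with a finite cost ratio loses this freedom on all interior profiles.

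\subsection{Our Contributions}

We consider strategyproof (SP) and group strategyproof (GSP) mechanisms for the $L_p$ social cost (sc) and social utility (su). The \emph{approximation ratio} compares the expected objective with the optimum, as defined in \cite{CLW}. The randomized calculations for finite $p$ in \cite[Theorems 3, 4, 13 and 14]{CLW} instead average the $p$-th power of the objective and then take a $p$-th root. We call the resulting quantity the \emph{moment ratio}. The two differ when $p\neq1$, and for costs we determine both. Table~\ref{tab} lists the results.

\begin{table}[h]
\centering
\caption{Bounds for randomized SP mechanisms, in the worst case over the number of agents. The new cost entries are exact. The last row holds for both ratios.}\label{tab}
\renewcommand{\arraystretch}{1.35}
\small
\begin{tabular}{lll}
\toprule
\textit{Objective} & \textit{Previous} \cite{CLW} & \textit{This paper}\\
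\midrule
sc ($p=1$) & $[\frac54,2]$ & $2$\\
sc ($1<p<\infty$) & $\le(1+2^p)^{1/p}$ & $\max\bigl\{\frac{1+(1+2^p)^{1/p}}2,2^{1-1/p}\bigr\}$\\
sc ($1<p<\infty$, moment) & $[(\frac54)^{1/p},(1+2^p)^{1/p}]$ & $(1+2^{p-1})^{1/p}$\\
sc ($p=\infty$) & $[1.008,2]$ & $2$\\
\midrule
su ($p=\infty$) & $\le\frac43$ & $\le\frac2{3-\sqrt2}<1.262$\\
su ($1<p<\infty$, moment) & $\le\bigl(\frac{2^p+1}{2^{p-1}+1}\bigr)^{1/p}$ & $\le\bigl(\frac{2^p+1}{2^{p-1}+1+1/288}\bigr)^{1/p}$\\
su ($0<p<1$) & $\le2^{1/p}$ & $\le C_p$, with $C_p<2^{1/p}$ and $C_p\le4$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Social Cost Objectives.}
Write $T=(1+2^p)^{1/p}$, with $T=2$ when $p=\infty$. Our main result is the following.

\begin{theorem}\label{thm:main}
For every $p\in[1,\infty]$, the best approximation ratio of a randomized SP mechanism for the $L_p$ social cost, in the worst case over the number $n$ of agents, is
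\[
R_p=\max\Bigl\{\frac{1+T}{2},\ 2^{1-1/p}\Bigr\}.
\]
For $1\le p<\infty$, the best moment ratio is $(1+2^{p-1})^{1/p}$. The upper bounds hold for every $n$ and use GSP mechanisms. The lower bounds hold for every even $n$.
\end{theorem}

The ratio $R_p$ is not monotone. It equals $2$ at $p=1$ and the golden ratio at $p=2$, falls to about $1.552$ near $p=2.74$, and climbs back to $2$. The moment bound also proves the conjecture in \cite[Section 4.2]{CLW} that Mechanism~3 of that paper is a $2$-approximation for every $p\ge1$.

\paragraph{Social Utility Objectives.}
We improve each of the three upper bounds in \cite[Theorem 3]{CLW}. For $1<p<\infty$ the gain is small and concerns the moment ratio only. Our structural theorem shows that, for $p\ge1$, no unanimous mechanism can improve the earlier bounds. Our utility mechanism for $p<1$ is GSP, while for $p>1$ we claim only SP. We do not close the utility gaps.

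\paragraph{Outline.}
Section~\ref{sec:pre} gives the model and the mechanisms. Section~\ref{sec:char} proves the structural theorem. Section~\ref{sec:sc} proves Theorem~\ref{thm:main}, and Section~\ref{sec:su} treats utilities.

\subsection{Related Work}

\paragraph{Mechanism Design for Obnoxious Facilities.}
Cheng, Yu and Zhang \cite{CYZ} give ratios $3$ (deterministic) and $3/2$ (randomized) for total utility. Feigenbaum and Sethuraman \cite{FS} prove corresponding lower bounds of $3$ and $2/\sqrt3$. Ye, Mei and Zhang \cite{YMZ} consider squared utilities. Li, Li and Chan \cite{LLC} study the cost model with groups of agents. They characterize two-candidate randomized SP mechanisms and place the optimal randomized ratios for the maximum total and maximum average group cost in $[5/4,2]$.

The closest work is \cite{CLW}. Our cost mechanism changes the exponent in their Mechanism~3, and our hard profiles are perturbations of those in their two-candidate lower bound \cite[Theorem 14]{CLW}. What is new for costs is the removal of the two-candidate assumption and the matching analysis for all $p$.

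\paragraph{Single-Dipped Preferences.}
Peters, Roy, Sadhukhan and Storcken \cite{PRSS} prove that unanimous strategyproof probabilistic rules on single-dipped domains have binary support. This is the ordinal counterpart of our Theorem~\ref{thm:char}. Their incentive requirement is stochastic dominance, whereas ours constrains only the expected distance. Under our weaker requirement binary support can fail at boundary profiles (see the end of Section~\ref{sec:char}), so a separate proof is needed.

\paragraph{$L_p$-Norm Social Costs.}
For a desirable facility, these objectives are studied on the line by Feigenbaum, Sethuraman and Ye \cite{FSY}, and more recently in higher dimensions in \cite{CLW2,H}.

\section{Preliminaries}\label{sec:pre}

The agents $N=\{1,\dots,n\}$ have locations $\x=(x_1,\dots,x_n)\in[0,1]^n$. A randomized mechanism $f$ maps each reported profile to a lottery, that is, a probability distribution on $[0,1]$. Under a lottery $\pi$, an agent at $v$ has utility $u(v,\pi)=\E_{Y\sim\pi}|v-Y|$ and cost $1-u(v,\pi)$.

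The mechanism is \emph{SP} if $u(x_i,f(\x))\ge u(x_i,f(x_i',\x_{-i}))$ for all $\x$, $i$ and $x_i'$. It is \emph{GSP} if no nonempty coalition has a joint misreport that strictly benefits all its members. It is \emph{unanimous} if it returns $1$ with probability one at $(0,\dots,0)$ and $0$ with probability one at $(1,\dots,1)$.

\subsection{$L_p$-Aggregated Objectives}

For a site $y$, put
\[
\SU_p(y,\x)=\Bigl(\sum_i|x_i-y|^p\Bigr)^{1/p},\qquad
\SC_p(y,\x)=\Bigl(\sum_i(1-|x_i-y|)^p\Bigr)^{1/p}.
\]
At $p=\infty$ these are the maximum utility and the maximum cost. We omit $\x$ when it is clear, and write $\OPT$ for the best value over $y\in[0,1]$. A mechanism with random output $Y$ is a \emph{$\rho$-approximation} if, on every profile, $\E\,\SC_p(Y)\le\rho\,\OPT$ (for costs) or $\OPT\le\rho\,\E\,\SU_p(Y)$ (for utilities).

For finite $p$, the \emph{moment ratio} is defined in the same way with $(\E\,\SC_p(Y)^p)^{1/p}$ and $(\E\,\SU_p(Y)^p)^{1/p}$ in place of the expectations. By Jensen's inequality, the approximation ratio is at most the moment ratio for costs with $p\ge1$ and for utilities with $0<p\le1$.

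\subsection{SP and GSP Mechanisms}

Let $n_1$ count the reports in $[0,\half]$, and let $n_2=n-n_1$.

\begin{mechanism}[Power Vote, exponent $k>0$]\label{m:power}
Return $1$ with probability $n_1^k/(n_1^k+n_2^k)$, and $0$ otherwise. The case $k=2$ is Mechanism~3 of \cite{CLW}.
\end{mechanism}

\begin{mechanism}[Mechanism 4 of \cite{CLW}]\label{m:clw}
Return $1$ with probability $\frac{n_1^2+2^pn_1n_2}{n_1^2+n_2^2+2^{p+1}n_1n_2}$, and $0$ otherwise.
\end{mechanism}

\begin{mechanism}[Shifted Vote, shift $0\le\delta<\half$, quota $h>0$]\label{m:shift}
Run one of the following rules, each with probability $\half$.
\begin{itemize}
\item[(L)] Return $1-2\delta$ if at least $h$ reports lie in $[0,\half-\delta]$, and $0$ otherwise.
\item[(R)] Return $2\delta$ if at least $h$ reports lie in $[\half+\delta,1]$, and $1$ otherwise.
\end{itemize}
\end{mechanism}

\begin{mechanism}[for $0<p<1$]\label{m:beta}
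Draw the site from the density proportional to $(y(1-y))^{-(1+p)/2}$.
\end{mechanism}

\begin{lemma}\label{lem:sp}
Mechanisms \ref{m:power}, \ref{m:clw} and \ref{m:beta} are GSP. Mechanism~\ref{m:shift} is SP, and so is every report-independent mixture of these mechanisms.
\end{lemma}

\begin{proof}
For Mechanisms \ref{m:power} and \ref{m:clw} we use the argument of \cite{CLW}. The probability of returning $1$ increases with $n_1$: with $t=n_1/n_2$, the odds are $t^k$ and $(t+2^p)/(2^p+1/t)$, respectively. Raising this probability strictly benefits only agents left of $\half$, and they cannot increase $n_1$. Lowering it strictly benefits only agents right of $\half$, and they cannot decrease $n_1$. Mechanism~\ref{m:beta} ignores the reports.

Each of (L) and (R) is a monotone vote between two sites, in which a truthful report counts for a site the agent weakly prefers. Both are therefore SP, and the SP inequalities are preserved by averaging.
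\end{proof}

\section{Unanimous SP Mechanisms}\label{sec:char}

The following theorem assumes neither anonymity nor continuity.

\begin{theorem}\label{thm:char}
Let $f$ be a unanimous randomized SP mechanism. Then $f(\x)$ is supported on $\{0,1\}$ for every $\x\in(0,1)^n$. Among such profiles with no agent at $\half$, the lottery $f(\x)$ depends only on the set $\{i:x_i<\half\}$.
\end{theorem}

We first rewrite the utility. For $Y\sim\pi$, define
\[
m(\pi)=2\E Y-1,\qquad B(\pi)=\E[Y(1-Y)],\qquad
\beta(v,\pi)=2\E\bigl[\min\{Y,v\}\min\{1-Y,1-v\}\bigr].
\]
Thus $B(\pi)=0$ exactly when $\pi$ is supported on $\{0,1\}$. Checking the cases $Y\ge v$ and $Y\le v$ gives
\begin{equation}\label{eq:u}
u(v,\pi)=\half+(\half-v)\,m(\pi)-\beta(v,\pi).
\end{equation}
Since $ab\le\min\{a,b\}\le a$ for $a,b\in[0,1]$, we also have
\begin{equation}\label{eq:b}
2v(1-v)B(\pi)\le\beta(v,\pi)\le2B(\pi).
\end{equation}

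One can read $m$ as an allocation and $\beta$ as a payment, as in single-parameter auctions \cite{M}. By \eqref{eq:b}, no interior agent can be charged unless all interior agents are. The first lemma says that a nearly indifferent agent pays very little.

\begin{lemma}\label{lem:one}
Let $f$ be SP. Fix $i$ and $\x_{-i}$, write $\pi_v=f(v,\x_{-i})$, and suppose $B(\pi_{1/2})=0$. Then the limits $m^\pm=\lim_{\eps\downarrow0}m(\pi_{1/2\pm\eps})$ exist, $B(\pi_{1/2\pm\eps})=o(\eps)$, and
\begin{align}
\beta(v,\pi_v)&\le(\half-v)\bigl(m(\pi_v)-m^-\bigr)&&\text{for }v<\half,\label{eq:left}\\
\beta(v,\pi_v)&\le(v-\half)\bigl(m^+-m(\pi_v)\bigr)&&\text{for }v>\half.\label{eq:right}
\end{align}
\end{lemma}

\begin{proof}
By reflection it suffices to treat the left side. An agent at $\half-\eps$ cannot gain by reporting $\half$. By \eqref{eq:u} and $|m|\le1$, this gives $\beta(\half-\eps,\pi_{1/2-\eps})\le2\eps$. Hence $B(\pi_{1/2-\eps})\to0$ by \eqref{eq:b}.

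Define $m^-=\limsup_{\eps\downarrow0}m(\pi_{1/2-\eps})$. An agent at $v<\half$ cannot gain by reporting $\half-\eps$, so
\[
(\half-v)m(\pi_v)-\beta(v,\pi_v)\ge(\half-v)m(\pi_{1/2-\eps})-2B(\pi_{1/2-\eps}).
\]
Taking the upper limit proves \eqref{eq:left}. In particular $m(\pi_v)\ge m^-$ for all $v<\half$, so the upper limit is a limit. Now \eqref{eq:left} at $v=\half-\eps$ gives $\beta(\half-\eps,\pi_{1/2-\eps})=o(\eps)$, and \eqref{eq:b} gives $B(\pi_{1/2-\eps})=o(\eps)$.
\end{proof}

The second lemma combines the constraints of two agents on opposite sides.

\begin{lemma}\label{lem:two}
Let $f$ be SP, and let $\x$ satisfy $0<x_i<\half<x_j$. If $B(f(\half,\x_{-i}))=B(f(\half,\x_{-j}))=0$, then $B(f(\x))=0$.
\end{lemma}

\begin{proof}
Starting from $\x$, let $\mu_\eps$ be the outcome when $i$ moves to $\half-\eps$, let $\nu_\eps$ be the outcome when $j$ moves to $\half+\eps$, and let $\sigma_\eps$ be the outcome when both move. Lemma~\ref{lem:one}, applied to $i$ and to $j$, gives
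\[
m(\mu_\eps)\to m_i^-,\qquad m(\nu_\eps)\to m_j^+,\qquad B(\mu_\eps)=o(\eps),\qquad B(\nu_\eps)=o(\eps).
\]
Consider the profile in which both have moved. Agent $i$ can obtain $\nu_\eps$ by reporting $x_i$, and agent $j$ can obtain $\mu_\eps$ by reporting $x_j$. By SP, \eqref{eq:u} and $0\le\beta\le2B$,
\[
\eps\,m(\sigma_\eps)\ge\eps\,m(\nu_\eps)-2B(\nu_\eps),\qquad
-\eps\,m(\sigma_\eps)\ge-\eps\,m(\mu_\eps)-2B(\mu_\eps).
\]
Adding, dividing by $\eps$ and letting $\eps\downarrow0$ yields $m_j^+\le m_i^-$.

Let $\pi=f(\x)$. Inequality \eqref{eq:right} for agent $j$ gives $m(\pi)\le m_j^+\le m_i^-$. Then \eqref{eq:left} for agent $i$ gives $\beta(x_i,\pi)\le0$. As $0<x_i<1$, \eqref{eq:b} forces $B(\pi)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
First let $\x\in[0,\half]^n$. Start at $(0,\dots,0)$ and move the agents with $x_i<\half$ to their locations one at a time. The outcome stays at $1$, because the moving agent can obtain it by reporting $0$ and it is her unique best lottery. Then move the remaining agents to $\half$ one at a time. Each can obtain an endpoint lottery, and so utility $\half$, by reporting $0$. Only endpoint lotteries give her that much, so $B$ stays zero. Thus $B(f(\x))=0$ on $[0,\half]^n$, and by symmetry on $[\half,1]^n$.

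For $\x\in(0,1)^n$, use induction on the number of agents not at $\half$. If no agent is strictly left of $\half$, or none is strictly right of it, the previous paragraph applies. Otherwise choose $x_i<\half<x_j$. The induction hypothesis supplies the assumptions of Lemma~\ref{lem:two}, so $B(f(\x))=0$.

Finally, suppose two profiles in $(0,1)^n$ differ only in one report, $v$ versus $v'$, with both strictly on the same side of $\half$. Let $\pi$ and $\pi'$ be their outcomes. By \eqref{eq:u}, SP gives $(\half-v)(m(\pi)-m(\pi'))\ge0$ and $(\half-v')(m(\pi')-m(\pi))\ge0$. Hence $m(\pi)=m(\pi')$, and the two endpoint lotteries coincide. Changing one report at a time completes the proof.
\end{proof}

The restriction to interior profiles is necessary. For $n=2$, modify Power Vote to return $\half$ at the profile $(0,1)$. Both agents there still have utility $\half$. Any agent who can create this profile by misreporting receives at least $\half$ when truthful and at most $\half$ from the misreport. So the modified mechanism is unanimous and SP, yet it uses three sites.

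\section{$L_p$ Social Costs}\label{sec:sc}

Section~\ref{sec:upper} analyzes Power Vote, and Section~\ref{sec:lower} proves the matching lower bounds. Together with Lemma~\ref{lem:sp}, they establish Theorem~\ref{thm:main}.

\subsection{Upper Bounds}\label{sec:upper}

If $n_1=0$ or $n_2=0$, Power Vote returns a site that is best for every agent. Assume therefore that $n_1,n_2\ge1$. Every site is then within distance $\half$ of some agent, so $\OPT\ge\half$. For $p=\infty$ this gives the known bound $R_\infty=2$ \cite{CLW}, for any exponent. From now on $1\le p<\infty$, so that $2<T\le3$.

We use only that $n_1$ \emph{left} agents lie in $[0,\half]$ and the other $n_2$ \emph{right} agents lie in $[\half,1]$. Power Vote treats the two counts symmetrically. After a reflection we may thus assume that an optimal site is $y^*=1-z$ with $z\in[0,\half]$. Put
\[
t=\frac{n_1}{n_2},\qquad s=t^{1/p},\qquad H=(1+2^pt)^{1/p},\qquad \alpha=\bigl(tz^p+(1-z)^p\bigr)^{-1/p}\le\frac1{1-z}.
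\]
Let $X_1=\SC_p(1)/\OPT$ and $X_0=\SC_p(0)/\OPT$ be the relative costs of the two endpoints.

\begin{lemma}\label{lem:ends}
$X_1\le\max\{1,\alpha\}$ and $X_0\le\max\{1,\ s\alpha,\ H/(1+2z)\}$.
\end{lemma}

\begin{proof}
Agent $i$ has cost $x_i$ at site $1$ and cost $1-x_i$ at site $0$. Her cost at $y^*$ is $c_i=z+x_i$ if $x_i\le y^*$, and $c_i=(1-z)+(1-x_i)$ otherwise. We use the inequality $(a+b)^p\ge a^p+b^p$ for $a,b\ge0$.

Let $\lambda=\max\{1,\alpha\}^p$, so that $\lambda(1-z)^p\le1$. A left agent satisfies $\lambda c_i^p-x_i^p\ge\lambda z^p$. A right agent satisfies $\lambda c_i^p-x_i^p\ge\lambda(1-z)^p-1$: if $x_i\le y^*$ the left side is nonnegative, and otherwise $c_i\ge1-z$. Summing over the agents,
\[
\lambda\OPT^p-\SC_p(1)^p\ge n_2(\lambda\alpha^{-p}-1)\ge0.
\]

Now let $\lambda=\max\{1,s\alpha,H/(1+2z)\}^p$. The quantity $\lambda c_i^p-(1-x_i)^p$ is at least $\lambda z^p-1$ for a left agent. For a right agent it is at least $\lambda(\half+z)^p-2^{-p}$ if $x_i\le y^*$, and at least $\lambda(1-z)^p$ otherwise. By the choice of $\lambda$,
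\[
\lambda(\half+z)^p-2^{-p}\ge2^{-p}(H^p-1)=t,\qquad \lambda(1-z)^p\ge t(1-\lambda z^p).
\]
So every right agent contributes at least $t(1-\lambda z^p)$. Since $n_2t=n_1$, the sum over all agents is nonnegative.
\end{proof}

The next lemma reduces both cost analyses to three points.

\begin{lemma}\label{lem:three}
Let $\Phi:[0,\infty)^2\to\mathbb R$ be convex and nondecreasing in each argument. Then $\Phi(X_1,X_0)\le\max\{\Phi(P_1),\Phi(P_2),\Phi(P_3)\}$, where
\[
P_1=(1,H),\qquad P_2=(\alpha,s\alpha),\qquad
P_3=\begin{cases}(2,\ T/2)&\text{if }t<1,\\[2pt] \frac{T+2}{3}\,(1,\ H/T)&\text{if }t\ge1.\end{cases}
\]
\end{lemma}

\begin{proof}
We compare points coordinatewise. If $X_0\le s\alpha$, then $(X_1,X_0)\le P_2$ when $\alpha\ge1$, and $(X_1,X_0)\le(1,s)\le P_1$ when $\alpha<1$. So assume $X_0>s\alpha$.

Define the curve $Q(\theta)=\bigl(\frac1{1-\theta},\frac H{1+2\theta}\bigr)$ for $\theta\in[0,\half]$. Both coordinates are convex, so $\Phi\circ Q$ is convex. Also $Q(0)=P_1$. Let $\zeta=1-1/\max\{1,\alpha\}$, which lies in $[0,z]$. Lemma~\ref{lem:ends} gives
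\[
X_1\le\frac1{1-\zeta},\qquad X_0\le\max\Bigl\{1,\frac H{1+2\zeta}\Bigr\}.
\]

\textbf{Case 1}: $t<1$. Either $(X_1,X_0)\le(2,1)\le P_3$, or $(X_1,X_0)\le Q(\zeta)$. Since $H<T$, we have $Q(\half)\le P_3$, and convexity on $[0,\half]$ finishes this case.

\textbf{Case 2}: $t\ge1$. Here $2<T\le H\le sT$, so $(X_1,X_0)\le Q(\zeta)$. Let $\zeta_0=\frac{T-1}{T+2}$, for which $Q(\zeta_0)=P_3$. If $\zeta>\zeta_0$, then $\alpha=\frac1{1-\zeta}>\frac{T+2}3$, and
\[
X_0\le\frac H{1+2\zeta}=\frac{H\alpha}{3\alpha-2}\le\frac{H\alpha}T\le s\alpha,
\]
contrary to our assumption. Hence $\zeta\in[0,\zeta_0]$, and convexity applies again.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $1\le p<\infty$ and $\gamma=1+\frac{1-T^{1-p}}{T-1}$. Power Vote with exponent $2\gamma/p$ is an $R_p$-approximation for the $L_p$ social cost.
\end{theorem}

\begin{proof}
Let $w=s^\gamma$. The mechanism returns $1$ with probability $q=w^2/(1+w^2)$, and its ratio on the profile is $\Phi(X_1,X_0)=qX_1+(1-q)X_0$. The exponent is chosen so that
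\begin{equation}\label{eq:tangent}
H-1\le(T-1)w.
\end{equation}
To see this, view $H=(1+(2s)^p)^{1/p}$ as an increasing function of $s$. Then
\[
\frac{d\ln(H-1)}{d\ln s}=\frac{H-H^{1-p}}{H-1}=1+\frac{1-H^{1-p}}{H-1}.
\]
The function $1-H^{1-p}$ is concave in $H$ and vanishes at $H=1$, so the last quotient is nonincreasing. Thus $\ln(H-1)$ is concave in $\ln s$. At $s=1$ it has value $\ln(T-1)$ and slope $\gamma$, and the tangent there gives \eqref{eq:tangent}. We now check the points of Lemma~\ref{lem:three}.

\medskip\noindent\textbf{Point $P_1$.} By \eqref{eq:tangent}, $\Phi(P_1)\le1+(T-1)\frac w{1+w^2}\le\frac{1+T}2$.

\medskip\noindent\textbf{Point $P_2$.} Since $\gamma\ge1$, we have $q\ge\frac{s^2}{1+s^2}$ if $s\ge1$, and $q\le\frac{s^2}{1+s^2}$ if $s\le1$. In both cases $q+(1-q)s\le\frac{s(1+s)}{1+s^2}$. Let $p'$ be the conjugate exponent of $p$. The vectors $(sz,1-z)$ and $(1/s,1)$ have inner product $1$, so H\"older's inequality gives
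\[
\alpha\le\|(1/s,1)\|_{p'}\le\max\{1,2^{1/2-1/p}\}\,\frac{\sqrt{1+s^2}}s.
\]
Therefore
\[
\Phi(P_2)\le\max\{1,2^{1/2-1/p}\}\,\frac{1+s}{\sqrt{1+s^2}}\le\max\{\sqrt2,\ 2^{1-1/p}\}\le R_p,
\]
where the last step uses $\sqrt2<\frac32<\frac{1+T}2$.

\medskip\noindent\textbf{Point $P_3$.} If $t<1$, then $q<\half$ and $\Phi(P_3)\le1+\frac T4\le\frac{1+T}2$. If $t\ge1$, then $\frac{T+2}{3T}\le\frac23$ and \eqref{eq:tangent} give
\begin{align*}
(1+w^2)\Bigl(\frac{1+T}2-\Phi(P_3)\Bigr)
&\ge\frac{T-1}6w^2+\frac{1+T}2-\frac23\bigl(1+(T-1)w\bigr)\\
&=\frac{(T-1)(w-2)^2+(3-T)}6\ \ge\ 0.\qedhere
\end{align*}
\end{proof}

For the moment ratio, one exponent works for all $p$.

\begin{theorem}\label{thm:moment}
For $1\le p<\infty$, Power Vote with exponent $2$ has moment ratio at most $(1+2^{p-1})^{1/p}$ for the $L_p$ social cost. In particular, it is a $2$-approximation.
\end{theorem}

\begin{proof}
Let $q=t^2/(1+t^2)$ and $\Phi(X_1,X_0)=qX_1^p+(1-q)X_0^p$. By Lemma~\ref{lem:three}, it suffices to bound $\Phi$ by $1+2^{p-1}$ at the three points.

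\medskip\noindent\textbf{Point $P_1$.} We have $\Phi(P_1)=1+2^p\frac t{1+t^2}\le1+2^{p-1}$.

\medskip\noindent\textbf{Point $P_2$.} By Cauchy--Schwarz, $\alpha^{-p}(1+1/t)\ge(z^{p/2}+(1-z)^{p/2})^2\ge\min\{1,2^{2-p}\}$. Hence
\[
\Phi(P_2)=\alpha^p\,\frac{t^2+t}{1+t^2}\le\max\{1,2^{p-2}\}\frac{(1+t)^2}{1+t^2}\le\max\{2,2^{p-1}\}\le1+2^{p-1}.
\]

\noindent\textbf{Point $P_3$.} If $t<1$, then $q<\half$ and $\Phi(P_3)\le\half\cdot2^p+\half(1+2^{-p})\le1+2^{p-1}$. If $t\ge1$, write $K=2^p$. Convexity gives $(\frac{T+2}3)^p\le\frac{T^p+2}3=1+\frac K3$. Since $\frac{t-1}{1+t^2}\le\frac14$,
\[
\Phi(P_3)=\Bigl(\frac{T+2}3\Bigr)^p\Bigl(1+\frac K{1+K}\cdot\frac{t-1}{1+t^2}\Bigr)
\le1+\frac K3+\frac{K(3+K)}{12(1+K)}\le1+\frac K2.
\]
The last assertion follows from Jensen's inequality and $1+2^{p-1}\le2^p$.
\end{proof}

\subsection{Lower Bounds}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $n$ be even and $p\in[1,\infty]$. Every randomized SP mechanism has approximation ratio at least $R_p$ for the $L_p$ social cost. If $p<\infty$, its moment ratio is at least $(1+2^{p-1})^{1/p}$.
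\end{theorem}

\begin{proof}
At $(0,\dots,0)$ and $(1,\dots,1)$ the optimal cost is zero, and only the opposite endpoint attains it. So a mechanism for which either ratio is finite must be unanimous.

Split the agents into two fixed groups of size $n/2$. Write $\langle v,v'\rangle$ for the profile with the first group at $v$ and the second at $v'$. For $0<\eps<\half$, consider
\begin{equation}\label{eq:profiles}
\x^1=\langle\eps,\ \half+\eps\rangle,\qquad \x^2=\langle\half-\eps,\ 1-\eps\rangle,\qquad \x^3=\langle\eps,\ 1-\eps\rangle.
\end{equation}
By Theorem~\ref{thm:char}, there is a single $q$, independent of $\eps$, such that on all three profiles the mechanism returns $1$ with probability $q$ and $0$ otherwise. Divide all costs by $(n/2)^{1/p}$ and let $\eps\downarrow0$.

On $\x^1$, the costs of sites $1$ and $0$ tend to $1/2$ and $T/2$. On $\x^2$ these values are exchanged. The approximation ratio is therefore at least
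\[
\max\{q+(1-q)T,\ (1-q)+qT\}\ge\frac{1+T}2.
\]
In the same way, the $p$-th power of the moment ratio is at least $(1+T^p)/2=1+2^{p-1}$.

On $\x^3$, the cost of either endpoint tends to $1$, while the cost of site $\half$ tends to $2^{1/p-1}$. So the approximation ratio is also at least $2^{1-1/p}$.
\end{proof}

With a single group, the maximum total and maximum average group costs of \cite{LLC} are proportional to $\SC_1$. Theorem~\ref{thm:lower} thus shows that their randomized $2$-approximations are optimal in the worst case over group structures.

\section{$L_p$ Social Utilities}\label{sec:su}

A finite utility ratio does not force unanimity. We first show that unanimity must be given up in order to improve on \cite{CLW} for $p\ge1$. We then treat $p=\infty$, $1<p<\infty$ and $0<p<1$ in turn. The upper bounds hold for every $n$, and the mechanisms are SP by Lemma~\ref{lem:sp}.

\begin{proposition}
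Let $n$ be even. For the $L_p$ social utility, every unanimous randomized SP mechanism has moment ratio at least $\bigl(\frac{2^p+1}{2^{p-1}+1}\bigr)^{1/p}$ if $1\le p<\infty$, and approximation ratio at least $4/3$ if $p=\infty$.
\end{proposition}

\begin{proof}
By Theorem~\ref{thm:char}, the mechanism uses the same endpoint lottery on the profiles $\x^1$ and $\x^2$ of \eqref{eq:profiles}. On one of them it picks the worse endpoint with probability at least $\half$. As $\eps\downarrow0$, the social utility of the worse endpoint tends to $1/T$ times that of the better one. This gives the bound $(2/(1+T^{-p}))^{1/p}$ for finite $p$, and $2/(1+\half)$ for $p=\infty$.
\end{proof}

\subsection{Maximum Utility}

The hard profiles above have one group near $\half$ and the other near an endpoint. Shifted Vote discounts agents near $\half$, at the price of moving one candidate inward.

\begin{theorem}
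Let $D=(\sqrt2-1)/2$, and draw $\delta\in[0,D]$ with $\Pr[\delta\le e]=(1+2e)/\sqrt2$ for $0\le e\le D$. Shifted Vote with shift $\delta$ and quota $1$ is a $\frac2{3-\sqrt2}$-approximation for the maximum utility.
\end{theorem}

\begin{proof}
The shift has an atom of mass $1/\sqrt2$ at $0$ and density $\sqrt2$ on $(0,D]$, so $\E\delta=D^2/\sqrt2$. Let $l$ and $r$ be the smallest and largest locations. By reflection assume $r\ge1-l$, so that $\OPT=r\ge\half$. We bound the loss $r-\SU_\infty(Y)$.

Rule (R) loses at most $2\delta$. Indeed, if it returns $2\delta$, the agent at $r$ has utility $r-2\delta$. If it returns $1$, then $r<\half+\delta$ and she has utility $1-r>r-2\delta$.

For rule (L), put $e=\half-l$. If $\delta>e$, the rule returns $0$ and loses nothing. Otherwise the agent at $l$ has utility $\half+e-2\delta$, so the loss is at most $(\half-e+2\delta)-(1-r)$. For $0\le e\le D$,
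\[
\E\bigl[\mathbf 1_{\{\delta\le e\}}(\half-e+2\delta)\bigr]=\frac{(\half-e)(1+2e)+2e^2}{\sqrt2}=\frac1{2\sqrt2},
\]
and for $e>D$ this expectation is smaller. Since $\Pr[\delta\le e]\ge1/\sqrt2$ for $e\ge0$, rule (L) has expected loss at most $\frac1{2\sqrt2}-\frac{1-r}{\sqrt2}$. This bound is nonnegative, so it also holds for $e<0$.

Averaging the two rules, the expected loss is at most
\[
\frac{D^2+\frac14}{\sqrt2}-\frac{1-r}{2\sqrt2}=D-\frac{1-r}{2\sqrt2}\le Dr,
\]
because $D<1/(2\sqrt2)$. The ratio is therefore at most $1/(1-D)=2/(3-\sqrt2)$.
\end{proof}

\subsection{$L_p$ Norms}

The same idea passes the unanimous bound for every finite $p>1$. We have not optimized the constant.

\begin{theorem}
Let $1<p<\infty$ and $\eta=\frac1{24(2^p+1)}$. With probability $\eta$, run Shifted Vote with shift $\delta=\frac1{8p}$ and quota $n/4$. Otherwise run Mechanism~\ref{m:clw}. This mixture has moment ratio at most $\bigl(\frac{2^p+1}{2^{p-1}+1+1/288}\bigr)^{1/p}$ for the $L_p$ social utility.
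\end{theorem}

\begin{proof}
Let $K=2^p$, $\lambda=\frac K{2K+2}\ge\frac13$ and $U(y)=\frac1n\sum_i|x_i-y|^p$. As $U$ is convex, after a reflection we may assume that $0$ is optimal. Minkowski's inequality gives $U(0)^{1/p}+U(1)^{1/p}\ge1$, so $U(0)^{1/p}\ge\half$. Call $1-\E U(Y)/U(0)$ the \emph{loss} of a mechanism. The claim is that the mixture loses at most $\lambda-\eta/12$.

Let $a$ and $b=1-a$ be the fractions of left and right agents, who lie in $[0,\half]$ and $[\half,1]$ respectively. Then $U(0)\le a/K+b$, and $U(1)=a/K+\xi$ for some $\xi\ge0$. Mechanism~\ref{m:clw} returns $1$ with probability $a(a+Kb)/J$, where $J=1+2(K-1)ab\le\frac{K+1}2$. Its loss is thus at most
\begin{equation}\label{eq:slack}
\frac{a(a+Kb)}J\cdot\frac{b-\xi}{a/K+b}=\lambda-\frac{\lambda(a-b)^2+Ka\xi}J.
\end{equation}

\textbf{Case 1}: rule (L) returns $0$ and rule (R) returns $2\delta$. By Minkowski's inequality, $U(2\delta)^{1/p}\ge U(0)^{1/p}-2\delta\ge(1-4\delta)U(0)^{1/p}$. Bernoulli's inequality then gives $U(2\delta)\ge U(0)/2$, so Shifted Vote loses at most $\frac14$. The mixture loses at most $(1-\eta)\lambda+\eta/4\le\lambda-\eta/12$.

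\textbf{Case 2}: at least $n/4$ agents lie in $[0,\half-\delta]$, or fewer than $n/4$ lie in $[\half+\delta,1]$. We claim that $\lambda(a-b)^2+Ka\xi\ge\frac1{48}$. This is clear if $|a-b|\ge\frac14$, so assume $a,b>\frac38$. Under the first alternative,
\[
K\xi\ge\tfrac14\bigl((1+2\delta)^p-1\bigr)\ge\tfrac1{16}.
\]
Under the second, more than $n/8$ right agents lie below $\half+\delta$, so
\[
K\xi\ge\tfrac18(1-2\delta)^p\ge\tfrac3{32}.
\]
Either way $Ka\xi\ge\frac3{128}>\frac1{48}$, which proves the claim. By \eqref{eq:slack}, Mechanism~\ref{m:clw} loses at most $\lambda-\eta$. The mixture loses at most $(1-\eta)(\lambda-\eta)+\eta=\lambda-\eta(\lambda-\eta)\le\lambda-\eta/12$.
\end{proof}

\subsection{Quasi Norms}

The earlier bound $2^{1/p}$ diverges as $p\downarrow0$. A fixed lottery avoids this. Mechanism~\ref{m:beta} is a classical equilibrium distribution from potential theory, and the identity in the proof below goes back to P\'olya and Szeg\H{o} \cite{PS}. We include a short verification.

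\begin{theorem}
For $0<p<1$, the approximation ratio and the moment ratio of Mechanism~\ref{m:beta} for the $L_p$ social utility are both at most
\[
C_p=2\left(\frac{\sqrt\pi}{\Gamma(\frac{1+p}2)\,\Gamma(1-\frac p2)}\right)^{1/p}.
\]
Moreover, $C_p<2^{1/p}$ and $C_p\le4$.
\end{theorem}

\begin{proof}
We show that $\E|Y-x|^p$ is the same for all $x\in[0,1]$. By Fubini's theorem,
\[
\E|Y-x|^p-\E Y^p=p\int_0^x\E\bigl[\operatorname{sgn}(v-Y)\,|v-Y|^{p-1}\bigr]\,dv.
\]
For $0<v<1$, the substitution $y=v\theta/(1-v+v\theta)$, with $\theta\in(0,\infty)$, gives
\[
|v-y|^{p-1}(y(1-y))^{-\frac{1+p}2}\,dy=(v(1-v))^{\frac{p-1}2}\,|\theta-1|^{p-1}\theta^{-\frac{1+p}2}\,d\theta.
\]
This finite measure is invariant under $\theta\mapsto1/\theta$, which exchanges $y<v$ with $y>v$. So the integrand vanishes.

The law of $Y$ is $\mathrm{Beta}(\frac{1-p}2,\frac{1-p}2)$. By the duplication formula,
\[
\E Y^p=\frac{\Gamma(\frac{1+p}2)\Gamma(1-p)}{\Gamma(\frac{1-p}2)}=\frac{\Gamma(\frac{1+p}2)\Gamma(1-\frac p2)}{2^p\sqrt\pi}=C_p^{-p}.
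\]
Hence $\E\,\SU_p(Y)^p=nC_p^{-p}\ge C_p^{-p}\OPT^p$. This bounds the moment ratio and, by Jensen's inequality, the approximation ratio.

Since $\E Y^p>\E Y=\half$, we have $C_p<2^{1/p}$. Finally, $g(p)=\ln\bigl(\Gamma(\frac{1+p}2)\Gamma(1-\frac p2)/\sqrt\pi\bigr)$ is convex, with $g(0)=0$ and $g'(0)=-\ln2$. Thus $g(p)\ge-p\ln2$ and $C_p=2e^{-g(p)/p}\le4$.
\end{proof}

\section{Conclusion}

For every $p\in[1,\infty]$, we determined the optimal worst-case ratio of randomized mechanisms for the $L_p$ social cost, and it is the same under SP and GSP. A finite cost ratio forces unanimity, and unanimity confines an SP mechanism to the endpoints on interior profiles. Utility objectives do not force unanimity, and there interior sites improve the earlier bounds. The exact utility ratios remain open, as does the question of whether GSP mechanisms can match our improvements for $p>1$.

\end{document}
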